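# Equivalent Policies in Stochastic Dynamic Programming with Generalized Discounting

Claude

*Autonomous unpublished manuscript*

We ask when two policies in a Markov decision process with bounded rewards have the same expected utility $E[r_0+\delta(r_1+\delta(r_2+\cdots))]$ for every discount function $\delta$. Linear discount functions detect only the mean rewards. We show that nonlinear ones determine the entire joint law of $(r_1,r_2,\dots)$ within each of two classes: processes whose rewards lie in a Lebesgue null set, and processes satisfying a Doeblin-type condition. Discount functions with slopes in an arbitrarily short interval suffice. Without some such condition the conclusion is false, because a reciprocity identity produces different reward processes that every discount function values equally.

*Key words:* stochastic dynamic programming; nonlinear discounting; recursive utility; equivalent policies; weighted criteria

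*MSC subject classification:* Primary: 90C40; secondary: 60E10, 91B16

## 1. Introduction

A decision maker who maximizes $E\sum_t\beta^tr_t$ ignores almost everything about the reward process. Two policies have equal values for all $\beta\in(0,1)$ precisely when they have the same mean reward in each period. Since a Markov policy can reproduce the one-period marginals of any policy (Derman and Strauch [6]), every policy has a Markov substitute that serves for all discount factors at once.

Jaśkiewicz, Matkowski and Nowak [10] replaced the factor $\beta$ by a nonlinear function $\delta$. Their criterion is the expectation of a recursive utility in the sense of Koopmans [11]:

$$V_\delta(\pi)=E^\pi\big[r_0+\delta(r_1+\delta(r_2+\cdots))\big].\tag{1}$$

Under standard compactness and continuity conditions they obtained persistently optimal policies, which in general depend on the history. So criterion (1) responds to more than the marginals. How much more? Specifically, *if $V_\delta(\pi)=V_\delta(\pi')$ for every discount function $\delta$, must the future rewards have the same law under $\pi$ and $\pi'$?* We have not found this question in the literature.

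The difficulty is that one function of one variable is used at every date. Perturbing it affects all periods together, and it is not clear that the order of the rewards can be recovered. In fact the answer is negative in general. Let $\xi$ be uniform on $[0,1]$, and let $\zeta$ be an independent fair coin with values $0$ and $1$. We prove that

$$(\xi,\xi,\xi,\xi,\dots)\qquad\text{and}\qquad(\xi,\zeta,\xi,\zeta,\dots)\tag{2}$$

have the same expected utility for every $\delta$. So does a third process, whose paths are almost surely not eventually periodic (Theorem 3).

Our main result is that the answer is positive, for bounded rewards, within each of two broad classes (Theorem 1). The first consists of processes with rewards in a Lebesgue null set, and covers all countable models. The second is defined by a Doeblin-type condition, which requires no smoothness of the transition law or the policy. The same arguments show that, under uniform versions of these conditions, signed combinations of generalized discounted utilities approximate any continuous utility of the future rewards, uniformly over policies (Theorem 2).

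Sections 2 and 3 contain preliminaries and the model. The theorems and a comparison with earlier work are in §4, and examples are in §5. The uniqueness results on which Theorems 1 and 2 rest are proved in §6.

## 2. Preliminaries

Fix $b\ge1$ and give $\Omega=[-b,b]^{\mathbb N}$ the product topology. Its elements are written $r=(r_1,r_2,\dots)$. As in [10], a *discount function* is a map $\delta:\mathbb R\to\mathbb R$ with the following properties.

**(A1)** $|\delta(z_1)-\delta(z_2)|\le\gamma(|z_1-z_2|)$ for some continuous increasing $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(z)<z$ for $z>0$.

**(A2)** $\delta$ is continuous and increasing, and $\delta(0)=0$.

By Lemma 3 of [10], the limit

$$F_\delta(r):=\lim_{n\to\infty}\delta(r_1+\delta(r_2+\cdots+\delta(r_n)\cdots))$$

is uniform on $\Omega$. Hence $F_\delta$ is continuous and nondecreasing in each coordinate, and $F_\delta(r)=\delta(r_1+F_\delta(r_2,r_3,\dots))$.

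Let $J\subset(0,1)$ be a nonempty open interval. Denote by $\Delta(J)$ the set of $C^\infty$ functions $\delta$ such that $\delta(0)=0$, every derivative of positive order is bounded, and the closure of $\delta'(\mathbb R)$ lies in $J$. These are discount functions. Put $\Delta=\Delta((0,1))$.

**Lemma 1.** *Let $\mu$ be a finite signed measure on $\Omega$. If $\int F_\delta\,d\mu=0$ for all $\delta\in\Delta(J)$, then the same holds for all $\delta\in\Delta$.*

*Proof.* Suppose first that $\delta\in\Delta$ and $\delta'$ is a trigonometric polynomial of some period. Take $\beta\in J$ and set $\delta_\tau(z)=(1-\tau)\beta z+\tau\delta(z)$ for $\tau\in[0,1]$. The equation

$$Z(r)=r_1+\delta_\tau(Z(r_2,r_3,\dots))$$

has a unique solution $Z\in C(\Omega)$, and $F_{\delta_\tau}=\delta_\tau\circ Z$. The equation is analytic in $(\tau,Z)$, and the derivative of its right side in $Z$ has norm less than one. By the analytic implicit function theorem, $\tau\mapsto\int F_{\delta_\tau}d\mu$ is real analytic on $[0,1]$. It vanishes for small $\tau$, hence at $\tau=1$.

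For general $\delta\in\Delta$, put $\beta_1=\sup\delta'$ and $R=b/(1-\beta_1)$. Extend $\delta'|_{[-R,R]}$ to a continuous periodic function with the same bounds, and integrate its Fejér means from $0$. This gives functions $\delta_n$ of the preceding type with

$$\|F_{\delta_n}-F_\delta\|_\infty\le(1-\beta_1)^{-1}\sup_{[-R,R]}|\delta_n-\delta|\to0.\qquad\square$$

We also need the usual nonstationary phase estimate (compare Hörmander [9, §7.7]), with control of the dimension. Fix a smooth probability density $w_0$ with compact support in $(-1,1)$. Write $w(\theta)=\prod_lw_0(\theta_l)$ for $\theta\in[-1,1]^M$.

**Lemma 2.** *For every $N\in\mathbb N$ there is $c=c(N)>0$ with the following property. Let $\varphi$ be a real and $a$ a complex smooth function on $[-1,1]^M$. Suppose that the partial derivatives of $\varphi$ of orders $1,\dots,N+1$ are bounded by $C_0$, and those of $a$ of orders $0,\dots,N$ by $1$. Then, for $\lambda>0$ and $0<\kappa<1$,*

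$$\Big|\int e^{i\lambda\varphi}aw\,d\theta\Big|\le\int_{\{|\nabla\varphi|<\kappa\}}w\,d\theta+C(M/\kappa)^c\lambda^{-N},$$

*where $C$ depends only on $N$ and $C_0$.*

*Proof.* Fix a smooth $h:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $H=h(|\nabla\varphi|^2/\kappa^2)$. The contribution of $(1-H)a$ is bounded by the first term.

For the contribution of $Ha$, integrate by parts $N$ times along the field $v=\nabla\varphi/|\nabla\varphi|^2$. This yields $\lambda^{-N}$ times a sum of $O(M^N)$ integrals. Each integrand is $e^{i\lambda\varphi}$ times a product of derivatives, of order at most $N$, of $a$, $w$, $H$ and $N$ components of $v$. On the support of $H$ we have $|\nabla\varphi|^2\ge\kappa^2/2$, and the derivatives of $|\nabla\varphi|^2$ up to order $N$ are $O(M)$. Thus the derivatives of $H$ and $v$ are bounded by a constant times a fixed power of $M/\kappa$. The derivatives of $w$ have $L^1$ norms bounded independently of $M$. $\square$

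## 3. The dynamic programming model

We use the decision process of [10]. It has Borel state and action spaces, a transition probability, and a Borel one-period utility $u$. We assume throughout that $|u|\le b$. Policies may be randomized and history dependent, and the initial distribution is fixed.

Let $r_t=u(x_t,c_t)$, where $x_t$ and $c_t$ are the state and action in period $t\ge0$. The *reward law* $P^\pi$ of a policy $\pi$ is the distribution of $(r_1,r_2,\dots)$. Then (1) reads

$$V_\delta(\pi)=E^\pi r_0+\int F_\delta\,dP^\pi.$$

The initial reward is never discounted, so only its mean can matter.

We consider two alternative conditions on a probability measure $P$ on $\Omega$. Lebesgue measure is denoted by $\operatorname{Leb}$.

**Condition (C).** There is a Borel set $B$ with $\operatorname{Leb}(B)=0$ such that $P(r_t\in B)=1$ for all $t$.

**Condition (D).** There are $L\in\mathbb N$ and $\varepsilon\in(0,1)$ such that, for every $t\ge1$ and almost every $(r_1,\dots,r_t)$, the regular conditional distribution satisfies

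$$P(r_{t+1}\in B,\dots,r_{t+L}\in B\mid r_1,\dots,r_t)\le1-\varepsilon$$

for all Borel sets $B$ with $\operatorname{Leb}(B)\le\varepsilon$.

Condition (C) holds for every policy when the state and action spaces are countable. Condition (D) says that the rewards cannot be confined to a set of small length. It allows atoms and arbitrary dependence on the past. Let $\mathcal P(L,\varepsilon)$ be the set of laws satisfying (D) with the given constants. This set grows when $L$ increases or $\varepsilon$ decreases.

## 4. Main results

**Definition 1.** Policies $\pi,\pi'$ are *equivalent* if $V_\delta(\pi)=V_\delta(\pi')$ for every discount function $\delta$. Laws $P,P'$ on $\Omega$ are *equivalent* if $\int F_\delta\,dP=\int F_\delta\,dP'$ for every discount function $\delta$.

### 4.1. Identification and approximation

**Theorem 1.** *Suppose that $P^\pi$ and $P^{\pi'}$ both satisfy (C), or both satisfy (D). Let $J\subset(0,1)$ be any nonempty open interval. The following statements are equivalent:*

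(a) *the policies $\pi$ and $\pi'$ are equivalent;*

(b) *$V_\delta(\pi)=V_\delta(\pi')$ for all $\delta\in\Delta(J)$;*

(c) *$E^\pi r_0=E^{\pi'}r_0$ and $P^\pi=P^{\pi'}$.*

*Proof.* Only (b)$\Rightarrow$(c) needs proof. Linear discount functions give $\sum_{t\ge0}\beta^t(E^\pi r_t-E^{\pi'}r_t)=0$ for $\beta\in J$, so $E^\pi r_0=E^{\pi'}r_0$. The measure $\mu=(P^\pi-P^{\pi'})/2$ has total mass zero. By Lemma 1, it annihilates $F_\delta$ for all $\delta\in\Delta$.

Under (D), both laws belong to a common $\mathcal P(L,\varepsilon)$, and Proposition 1 in §6 gives $\mu=0$. Under (C), apply Proposition 2. $\square$

**Theorem 2.** *Let $\mathcal P$ be either a nonempty class $\mathcal P(L,\varepsilon)$, or the set of all laws on $B^{\mathbb N}$ for a nonempty compact Lebesgue null set $B\subset[-b,b]$. Let $J\subset(0,1)$ be a nonempty open interval. For every $f\in C(\Omega)$ and $\eta>0$ there are $\delta_1,\dots,\delta_n\in\Delta(J)$ and real numbers $a_0,\dots,a_n$ such that*

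$$\sup_{P\in\mathcal P}\int\Big|f-a_0-\sum_{j=1}^na_jF_{\delta_j}\Big|\,dP<\eta.$$

*Proof.* Consider the seminorm $\|g\|_*=\sup_{P\in\mathcal P}\int|g|\,dP$ on $C(\Omega)$. If the assertion fails, the Hahn–Banach theorem provides a nonzero linear functional that is dominated by $\|\cdot\|_*$ and vanishes on the constants and on all $F_\delta$, $\delta\in\Delta(J)$. Since $\|g\|_*\le\|g\|_\infty$, it is represented by a finite signed measure $\mu$. Testing against continuous $g$ with $|g|\le1_O$ gives

$$|\mu|(O)\le\sup_{P\in\mathcal P}P(O)\qquad\text{for every open }O\subset\Omega.\tag{3}$$

In the first case, Lemma 1 and Proposition 1 give $\mu=0$. In the second, (3) shows that $\mu$ is carried by $B^{\mathbb N}$, and Lemma 1 and Proposition 2 give $\mu=0$. This is a contradiction. $\square$

In particular, suppose that all reward laws of a model lie in $\mathcal P$. Then any policy maximizing $\sum_ja_j\int F_{\delta_j}dP^\pi$ is $2\eta$-optimal for the expected utility $\int f\,dP^\pi$.

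### 4.2. Reciprocity and the failure of identification

For a finite sequence $v$, write $v^\infty$ for its periodic repetition. For a function $S(x,y)$, write $S_1$ for the partial derivative in the first variable.

**Lemma 3.** *Let $\delta$ be any discount function and $v$ a finite, possibly empty, sequence in $[-b,b]$. There is a symmetric $C^1$ function $S$ on $[-b,b]^2$ such that*

$$F_\delta\big((v,x,v,y)^\infty\big)=S_1(x,y).$$

*Proof.* For $v=(v_1,\dots,v_m)$, put $H(z)=\delta(v_1+\cdots+\delta(v_m+\delta(z))\cdots)$, with $H=\delta$ if $m=0$. Let $p=F_\delta((v,x,v,y)^\infty)$ and $\tilde p=F_\delta((v,y,v,x)^\infty)$. Then

$$p=H(x+\tilde p),\qquad\tilde p=H(y+p).$$

Choose a primitive $\widehat H$ of $H$ and define the symmetric function

$$S(x,y)=\widehat H(x+\tilde p)+\widehat H(y+p)-p\tilde p.$$

For fixed $y$, both $p$ and $\tilde p$ are continuous and nondecreasing in $x$. The chain rule for Stieltjes integrals therefore gives

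$$dS=p\,(dx+d\tilde p)+\tilde p\,dp-p\,d\tilde p-\tilde p\,dp=p\,dx.$$

Thus $S_1=p$. By symmetry the other partial derivative is $\tilde p$, and both are continuous. $\square$

**Theorem 3.** (a) *Two laws $P,P'$ carried by the alternating sequences $(x,y)^\infty$ are equivalent if and only if*

$$\int S_1(r_1,r_2)\,dP=\int S_1(r_1,r_2)\,dP'$$

*for every symmetric $S\in C^1([-b,b]^2)$.*

(b) *The two processes in (2) have equivalent laws.*

(c) *These laws are also equivalent to the law of a $[0,1]$-valued process that almost surely takes infinitely many distinct values.*

*Proof.* (a) Sufficiency follows from Lemma 3. For necessity put $\mu=P-P'$. Identity (9) of §6, at $\delta=0$ and in orders one and two, gives

$$\int\psi(r_1)\,d\mu=0,\qquad\int\psi'(r_1)\psi(r_2)\,d\mu=0$$

for smooth $\psi$ with $\psi(0)=0$. The first identity and $\mu(\Omega)=0$ show that the first marginal of $\mu$ vanishes. Hence the second identity holds without the restriction $\psi(0)=0$. By polarization, $\int S_1\,d\mu=0$ for all symmetric polynomials $S$. These are dense among the symmetric $C^1$ functions.

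(b) Take $S$ from Lemma 3 with $v$ empty. Compute $S(1,1)-S(0,0)$ along the diagonal, and then along the two sides of the unit square that meet at $(1,0)$. By symmetry,

$$2\int_0^1S_1(x,x)\,dx=\int_0^1S_1(x,0)\,dx+\int_0^1S_1(x,1)\,dx.$$

This is the required equality.

(c) For an interval $I=(a,a')$ and $s\in\mathbb R$, put

$$T^I_s(x)=a+(a'-a)\Big(\frac{x-a}{a'-a}\Big)^{\exp s}.$$

The inverse of $T_s^I$ is $T_{-s}^I$. Integrating $dS$ along the graph of $T^I_s$ gives, for every symmetric $C^1$ function $S$,

$$\int_I\big[S_1(x,T^I_sx)+S_1(x,T^I_{-s}x)\big]dx=S(a',a')-S(a,a)=2\int_IS_1(x,x)\,dx.\tag{4}$$

We construct intervals $I_n$ and variables $\xi_n$ such that $\xi_n$ is conditionally uniform on $I_n$ given $\mathcal F_n=\sigma(I_0,\dots,I_n,\xi_0,\dots,\xi_{n-1})$. Start with $I_0=(0,1)$ and $\xi_0=\xi$.

Given $I_n$ and $\xi_n$, draw an independent standard normal variable $s_n$ and put $\xi_{n+1}=T^{I_n}_{s_n}(\xi_n)$. Conditionally on $\mathcal F_n$ and $\xi_n$, this variable has a positive continuous density $f$ on $I_n$. Draw a level uniformly from $(0,f(\xi_{n+1}))$. Let $I_{n+1}$ be the component containing $\xi_{n+1}$ of the open set where $f$ exceeds this level. Given $\mathcal F_n$, $\xi_n$ and the level, $\xi_{n+1}$ is uniform on that open set. It is therefore uniform on $I_{n+1}$ given $\mathcal F_{n+1}$.

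Let $v_0$ be empty, and put $v_{n+1}=(v_n,\xi_n,v_n)$ and $r^n=(v_n,\xi_n)^\infty$. Then

$$r^n=(v_n,\xi_n,v_n,\xi_n)^\infty,\qquad r^{n+1}=(v_n,\xi_n,v_n,\xi_{n+1})^\infty.$$

Condition on $\mathcal F_n$ and apply Lemma 3 with $v=v_n$. Formula (4) and the symmetry of the law of $s_n$ give $EF_\delta(r^{n+1})=EF_\delta(r^n)$.

The sequences $r^n$ converge coordinatewise to

$$r^*=(\xi_0,\xi_1,\xi_0,\xi_2,\xi_0,\xi_1,\xi_0,\xi_3,\dots).$$

By bounded convergence, $EF_\delta(r^*)=EF_\delta(\xi,\xi,\dots)$. The construction does not depend on $\delta$. The $\xi_n$ are almost surely distinct because each has a conditional density given its predecessors. $\square$

**Remark 1.** In a countable model with $u$ one-to-one, Theorem 1 shows that a policy can be equivalent to a Markov policy only if its state–action process is already Markov from period 1 onwards. Thus the reduction in [6] fails for any other policy, even when only discount functions with slopes in a short interval are admitted. Bäuerle, Jaśkiewicz and Nowak [2] recover stationary optimal policies by alternating discounting and expectation, which is a different criterion.

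**Remark 2.** Families of linear discount factors were studied by Feinberg and Shwartz [7] as weighted criteria, and by Chambers and Echenique [4] as a basis for robust comparisons. The span of the corresponding utilities contains only linear functions of the rewards. Theorem 2 shows how an arbitrarily small nonlinearity changes this. Its weights may be negative.

The closest approximation results known to us concern filters. Boyd and Chua [3] treat filters with fading memory, and Gonon and Ortega [8] prove $L^p$ universality of several classes of recursions with stochastic inputs. Chevyrev and Oberhauser [5] characterize laws of processes by normalized signature moments. These constructions allow states or features of unbounded dimension. Here each recursion is scalar, the reward enters additively, and the only freedom is one time-independent function. By Theorem 3, the analogous unconditional statements are false for this class.

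**Remark 3.** Conditions (C) and (D) are sufficient, and we do not describe the equivalence classes of arbitrary laws. Theorem 3(c) shows that the conditions cannot be replaced by the requirement that eventually periodic paths have probability zero. Indeed, choosing a different variance for $s_0$ gives a second such law, equivalent to the first but with a different distribution of $(r_1,r_2)$.

## 5. Examples

**Example 1 (Inventory with a random overhead).** Consider the inventory model of [10] with a finite set $A$ of order sizes. Add to the state an observed overhead $e_t$, so that $r_t=u_0(y_t,c_t)-e_t$. Here $y_t$ is the stock and $u_0$ is the original bounded return. Suppose that the $e_t$ are bounded, independent and identically distributed, independent of the demands, and have a density bounded by $C_1$.

Given the past and $y_{t+1}$, the event $r_{t+1}\in B$ requires

$$e_{t+1}\in\bigcup_{c\in A}\big(u_0(y_{t+1},c)-B\big).$$

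Its conditional probability is at most $C_1|A|\operatorname{Leb}(B)$. Hence every policy satisfies (D) with $L=1$ and $\varepsilon=1/(1+C_1|A|)$. Theorems 1 and 2 apply to all policies of this model.

**Example 2 (Two contracts).** Let the state space be $\{*\}\cup[0,1]^2$. In state $(x,y)$ the reward is $x$ and the next state is $(y,x)$. In the initial state $*$ the reward is zero and there are two actions. One leads to $(\xi,\xi)$ and the other to $(\xi,\zeta)$, with $\xi,\zeta$ as in (2).

By Theorem 3(b), both actions are optimal for every discount function. Yet $Er_2^2$ equals $1/3$ under the first and $1/2$ under the second. In particular, the function $r_2^2$ is at uniform distance at least $1/12$ from the span of the constants and all the $F_\delta$.

## 6. Basic uniqueness results

Throughout this section, $\mu$ is a finite signed measure on $\Omega$ such that

$$\mu(\Omega)=0,\qquad\int F_\delta\,d\mu=0\quad\text{for all }\delta\in\Delta.\tag{5}$$

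Let $\mathcal G$ be the space of smooth complex functions on $\mathbb R$ that are bounded together with each derivative. Put $\mathcal G_0=\{g\in\mathcal G:g(0)=0\}$ and $e_\lambda(z)=e^{i\lambda z}$.

### 6.1. Perturbing the discount function at a single date

Let $\delta\in\Delta\cup\{0\}$. Temporarily allow a function $\delta_t$ at date $t$, equal to $\delta$ except for small real perturbations from $\mathcal G$ at finitely many dates. With the convention $r_0=0$, let $(Z_t)$ be the bounded solution of

$$Z_t=r_t+\delta_{t+1}(Z_{t+1}),\qquad t\ge0,$$

and put $F=Z_0$. When all $\delta_t$ equal $\delta$ and $0\le\delta'\le\beta_1<1$, we have $F=F_\delta$ and $|Z_t|\le R:=b/(1-\beta_1)$.

Let $\partial_{t,\psi}$ denote differentiation with respect to $\delta_t$ in the direction $\psi$, extended linearly to complex $\psi\in\mathcal G$. These operators commute, and

$$\partial_{t,\psi}Z_s=\Lambda_{s,t}\psi(Z_t)\quad(s<t),\qquad\Lambda_{s,t}:=\prod_{s<j<t}\delta_j'(Z_j).\tag{6}$$

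For $s\ge t$ the derivative is zero.

We can write $F=\Phi(\delta_t(Z_t))$, where neither $\Phi$ nor $Z_t$ depends on $\delta_t$. Therefore

$$\partial_{t,\phi}\partial_{t,\psi}F=\partial_{t,\phi\psi}\partial_{t,1}F.\tag{7}$$

By commutativity, (7) also holds with $F$ replaced by any of its derivatives. From now on, all derivatives are evaluated at $\delta_1=\delta_2=\cdots=\delta$.

**Lemma 4.** *Let $T=\max(t_1,\dots,t_d)$. The derivative $\partial_{t_1,\psi_1}\cdots\partial_{t_d,\psi_d}F$ is a sum of at most $(dT)^d$ products, whose form depends only on the dates. Each product has at most $dT$ factors, namely:*

(i) *one factor $\psi_j^{(\alpha_j)}(Z_{t_j})$ for each $j$, where $\sum_j\alpha_j\le d-1$;*

(ii) *factors $\delta^{(l)}(Z_t)$ with $1\le l\le d$, of which at most $d-1$ have $l\ge2$ and at least $T-d$ have $l=1$.*

*Proof.* Apply first an operator with date $T$. By (6), the result is one product with $T$ factors, $T-1$ of which are values of $\delta'$.

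A further operator $\partial_{t,\psi}$ acts on one factor at a time. It turns a factor $f(Z_s)$ with $s<t$ into $f'(Z_s)\Lambda_{s,t}\psi(Z_t)$. It turns $\delta_t^{(l)}(Z_t)$ into $\psi^{(l)}(Z_t)$. It annihilates all other factors. Each step thus adds at most $T$ factors and removes at most one factor $\delta'$. It also raises by one the sum of the orders $\alpha_j$ and the numbers $l-1$. The assertions follow by induction. $\square$

If $\delta'\le\beta_1$ with $\beta_1\in(0,1)$, the derivative in Lemma 4 is therefore bounded by

$$CT^d\beta_1^T.\tag{8}$$

Here $C$ depends only on $d$, $\beta_1$ and the $C^d[-R,R]$ norms of $\delta$ and the $\psi_j$. After a shift of dates, the same bound holds for $Z_s$, with $T-s$ in place of $T$.

Define

$$Q^k_g=\sum_{t\ge1}\partial_{t,g}\,\partial_{t,1}^{\,k-1}.$$

By (8), every expression $Q^{k_1}_{g_1}\cdots Q^{k_n}_{g_n}F$ converges absolutely and uniformly in $r$. It is continuous in $r$. Uniformly in $r$, it is also continuous in $\delta$ for the $C^d[-R,R]$ norm, where $d=\sum k_j$, as long as $\delta'\le\beta_1$.

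If $\delta$ is perturbed by $\psi$ at all dates, implicit differentiation of the recursion gives $\dot Z_s=\sum_{t>s}\Lambda_{s,t}\psi(Z_t)$. So differentiation with respect to the common function $\delta$ is the operator $Q^1_\psi$, and (8) justifies repeating it term by term. Differentiating (5) gives

$$\int Q^1_{g_1}\cdots Q^1_{g_n}F\,d\mu=0,\qquad g_1,\dots,g_n\in\mathcal G_0,\quad\delta\in\Delta\cup\{0\}.\tag{9}$$

The case $\delta=0$ follows from $\delta(z)=\beta z$ by letting $\beta\downarrow0$.

### 6.2. The Doeblin case

In (9), the dates of the perturbations are summed independently. We shall use opposite high frequencies to force two perturbations to occur at the same date. The next estimate controls the paths on which this may fail.

**Lemma 5.** *Let $P\in\mathcal P(L,\varepsilon)$, and let $\delta\in\Delta$ satisfy $\delta'\le\beta_1<1$. Let $t,m\ge1$ and $\rho>0$ satisfy $12\rho(t+1)^2\le\varepsilon$. Let $\mathcal E$ be the event that each of $Z_{t+1},\dots,Z_{t+m+1}$ is within $2\rho$ of $\{0,Z_1,\dots,Z_t\}$. Then*

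$$P(\mathcal E)\le(2R/\rho+3)(1-\varepsilon)^{\lfloor m/L\rfloor}.$$

*Proof.* For each $y\in\rho\mathbb Z$ with $|y|\le R+\rho$, run the recursion backwards from the value $y$ at date $t+1$. Let $Y_y$ consist of $0$ and the resulting values at dates $1,\dots,t$. Let $B_y$ be the closed $6\rho$-neighbourhood of $\{z-\delta(z'):z,z'\in Y_y\}$. This set depends only on $r_1,\dots,r_t$, and $\operatorname{Leb}(B_y)\le\varepsilon$.

Take $y$ nearest to $Z_{t+1}$. Since $\delta$ is a contraction, on $\mathcal E$ each of $Z_{t+1},\dots,Z_{t+m+1}$ is within $3\rho$ of $Y_y$. Hence $r_j=Z_j-\delta(Z_{j+1})\in B_y$ for $t<j\le t+m$. For each fixed $y$, repeated use of (D) bounds the probability of this by $(1-\varepsilon)^{\lfloor m/L\rfloor}$. Now sum over $y$. $\square$

Call a tuple $(k_1,\dots,k_n)$ of positive integers *null* if there is $\beta_0\in(0,1)$ such that

$$\int Q^{k_1}_{g_1}\cdots Q^{k_n}_{g_n}F\,d\mu=0\tag{10}$$

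for all $\delta\in\Delta((\beta_0,1))$ and all $g_1,\dots,g_n\in\mathcal G_0$.

**Lemma 6.** *Assume (5), and assume (3) with $\mathcal P=\mathcal P(L,\varepsilon)$. Then every tuple is null.*

*Proof.* Tuples of ones are null by (9), and the order of the entries is irrelevant. It suffices to show that if $(k_1,\dots,k_n,1)$ is null, then so is $(k_1,\dots,k_{n-1},k_n+1)$.

*Step 1: choice of constants.* Put

$$d=1+\sum_jk_j,\qquad N=d+1,\qquad K=2d+1,\qquad\alpha=\frac1{2c(K+4)},$$

with $c=c(N)$ from Lemma 2. Choose $\beta_0<1$ that works for $(k_1,\dots,k_n,1)$ and is so close to $1$ that

$$\alpha\Big(\frac{\log(1-\varepsilon)}{L\log\beta_0}-1\Big)\ge d+1.\tag{11}$$

Now fix $\delta\in\Delta((\beta_0,1))$, a number $\beta_1\in(\sup\delta',1)$, and $g_1,\dots,g_n\in\mathcal G_0$. Constants below may depend on these choices, but not on $\lambda$, $\theta$, $r$ or the dates.

Let $\lambda\to\infty$ and $\rho=\lambda^{-\alpha}$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Define

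$$\delta^\theta(z)=\delta(z)+\rho^{K+1}\sum_{l\in\mathbb Z,\ 0<|l|\le R/\rho+1}\theta_l\,\chi(z/\rho-l),\qquad\theta_l\in[-1,1].$$

There are $M=O(1/\rho)$ parameters. We have $\delta^\theta(0)=0$ and $\|\delta^\theta-\delta\|_{C^K}=O(\rho)$. Thus $\delta^\theta\in\Delta((\beta_0,\beta_1))$ for large $\lambda$. For the rest of the proof, the $Z_t$ are computed with $\delta^\theta$. By (8), their partial derivatives in $\theta$ up to order $N+1$ are bounded by a constant.

*Step 2: the identity.* Write $k=k_n$, $g=g_n$ and $G=Q^{k_1}_{g_1}\cdots Q^{k_{n-1}}_{g_{n-1}}F$. Both $ge_\lambda$ and $e_{-\lambda}-1$ belong to $\mathcal G_0$, so

$$\iint\big(Q^k_{ge_\lambda}Q^1_{e_{-\lambda}-1}G\big)(\delta^\theta,r)\,\mu(dr)\,w(\theta)\,d\theta=0.\tag{12}$$

By (7), the integrand equals

$$Q^{k+1}_gG+\sum_{s\ne t}\partial_{s,ge_\lambda}\partial_{s,1}^{\,k-1}\partial_{t,e_{-\lambda}}G-\sum_{s,t}\partial_{s,ge_\lambda}\partial_{s,1}^{\,k-1}\partial_{t,1}G.\tag{13}$$

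The contribution of the first term tends to $\int(Q^{k+1}_gG)(\delta,r)\,\mu(dr)$. It remains to show that the contributions of the two sums tend to zero.

Expand $G$ as a sum over dates, and put $T_\lambda=(\log\lambda)^2$. By Lemma 4, the terms in which some date exceeds $T_\lambda$ contribute at most

$$C\lambda^d\sum_{T>T_\lambda}T^{2d}\beta_1^T\to0.$$

The remaining terms expand into $O(T_\lambda^{2d})$ expressions $\lambda^je^{i\lambda\varphi}a$ with $0\le j\le d$. After renaming dates, each phase has one of the forms

$$\varphi=\pm(Z_s-Z_t)\quad(1\le s<t\le T_\lambda),\qquad\varphi=Z_t\quad(1\le t\le T_\lambda).$$

Each amplitude $a$ is a bounded constant times a product of $O(T_\lambda)$ derivatives of $\delta^\theta$ and the $g_j$, of order at most $d$, evaluated at points $Z_l$. All but a bounded number of these factors are values of $(\delta^\theta)'\in(0,1)$. Since $K=d+N$, the Leibniz rule shows that the $\theta$-derivatives of $a$ of orders $0,\dots,N$ are $O(T_\lambda^N)$.

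*Step 3: the phase is rarely stationary.* Fix such a phase and fix $\theta$. Put $m=\lfloor\log\rho/\log\beta_0\rfloor$, so that $\beta_0^m\ge\rho$. For large $\lambda$, Lemma 5 applies to $\delta^\theta$ and every $t\le T_\lambda$.

Suppose that $r\notin\mathcal E$. Then some $Z_j$ with $t<j\le t+m+1$ is more than $2\rho$ away from $\{0,Z_1,\dots,Z_t\}$. An integer $l$ nearest to $Z_j/\rho$ is one of the parameter indices. The function $\chi(z/\rho-l)$ equals $1$ at $Z_j$ and vanishes at $Z_1,\dots,Z_t$. All the terms supplied by (6) are nonnegative, so

$$\frac{\partial Z_t}{\partial\theta_l}\ge\beta_0^m\rho^{K+1}\ge\rho^{K+2},\qquad\frac{\partial Z_s}{\partial\theta_l}=\Lambda_{s,t+1}\frac{\partial Z_t}{\partial\theta_l}\quad(s<t).$$

Since $0<\Lambda_{s,t+1}\le\beta_1$, either type of phase satisfies

$$|\nabla_\theta\varphi|\ge(1-\beta_1)\rho^{K+2}\ge\kappa:=\rho^{K+3}$$

for large $\lambda$. The set $\{r:|\nabla_\theta\varphi|<\kappa\}$ is open, and we have shown that it lies in $\mathcal E$. By (3), Lemma 5 and (11), its $|\mu|$-measure is $O(\lambda^{-d-1})$, uniformly in $\theta$.

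*Step 4: conclusion.* Our choice of $\alpha$ gives $(M/\kappa)^c=O(\lambda^{1/2})$. Apply Lemma 2 for each $r$, integrate with respect to $|\mu|$, and use Fubini's theorem and Step 3. The expressions from Step 2 contribute to (12) at most

$$CT_\lambda^{2d+N}\lambda^d\big(\lambda^{-d-1}+\lambda^{1/2-N}\big)\to0.$$

Hence $\int Q^{k+1}_gG\,d\mu=0$ at $\delta$. Since $\beta_0$ was chosen before $\delta$ and the $g_j$, the tuple is null. $\square$

The exponents $k_j$ can now serve as labels that recover the order of the dates.

**Proposition 1.** *Assume (5), and assume (3) with $\mathcal P=\mathcal P(L,\varepsilon)$. Then $\mu=0$.*

*Proof.* Let $\mu_n$ be the marginal of $\mu$ on the first $n$ coordinates, with $\mu_0=\mu(\Omega)=0$. We assume $\mu_{n-1}=0$ and prove $\mu_n=0$.

Take distinct nonzero real numbers $\omega_1,\dots,\omega_n$ and put $g_j=e_{\omega_j}-1$. Let $k_1=1$ and $k_2,\dots,k_n\ge2$. By Lemma 6, (10) holds at $\delta(z)=\beta z$ for all $\beta<1$ close to $1$.

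For linear $\delta$ we have $Z_t=\sum_{l\ge0}\beta^lr_{t+l}$. Each nonzero product in Lemma 4 is a power $\beta^p$, with $p\ge T-\sum k_j$, times a bounded number of entire functions of the $Z_t$, taken from a fixed finite list. The series in (10) therefore converges locally uniformly in the complex disc $|\beta|<1$, uniformly in $r$. By analytic continuation, (10) holds at $\delta=0$.

At $\delta=0$, consider the term of (10) in which the $n$ operators have dates $t_1,\dots,t_n$, with maximum $T$. If some date before $T$ is missing, the zero function at that date makes $F$ independent of $\delta_T$, and the term vanishes. If no date is missing and $T<n$, the term depends only on $r_1,\dots,r_{n-1}$, so its integral is zero.

In the remaining terms, date $t$ carries the operator with index $\sigma(t)$, for a permutation $\sigma$ of $\{1,\dots,n\}$. Since $F$ is linear in $\delta_1$, such a term vanishes unless $\sigma(1)=1$. Applying the operators in the order of their dates then gives

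$$\prod_{t=1}^{n-1}g_{\sigma(t)}^{(k_{\sigma(t+1)})}(r_t)\cdot g_{\sigma(n)}(r_n).$$

The constant $-1$ in the last factor contributes nothing to the integral, because $\mu_{n-1}=0$. With $\widehat\mu_n(\omega)=\int e^{i\omega\cdot r}d\mu_n$, we obtain

$$\sum_{\sigma:\,\sigma(1)=1}\ \prod_{t=1}^{n-1}(i\omega_{\sigma(t)})^{k_{\sigma(t+1)}}\ \widehat\mu_n(\omega_{\sigma(1)},\dots,\omega_{\sigma(n)})=0.\tag{14}$$

For $j\ge2$, let $p_\sigma(j)$ be the index preceding $j$ in the list $\sigma(1),\dots,\sigma(n)$. The coefficient in (14) is $\prod_{j\ge2}(i\omega_{p_\sigma(j)})^{k_j}$. The map $p_\sigma$ determines $\sigma$. Hence the points $(i\omega_{p_\sigma(j)})_{j\ge2}\in\mathbb C^{n-1}$ are distinct, and their coordinates are nonzero.

Since (14) holds for all $k_2,\dots,k_n\ge2$, polynomial interpolation at these points shows that each value of $\widehat\mu_n$ in (14) is zero. Thus $\widehat\mu_n$ vanishes on a dense set, and $\mu_n=0$. By induction, $\mu=0$. $\square$

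### 6.3. The singular case

On a null set, the successive derivatives of a smooth function can be prescribed almost independently. This is an elementary relative of the Lusin-type theorem of Alberti [1], and it replaces the oscillatory estimates.

**Proposition 2.** *Assume (5). If every one-dimensional marginal of $|\mu|$ is singular with respect to Lebesgue measure, then $\mu=0$.*

*Proof.* Let $\nu$ be the sum of these marginals with weights $2^{-t}$. It is carried by a Lebesgue null set $B\subset[-b,b]$.

*Step 1: prescribing derivatives.* Fix $k\ge1$. Let $\mathcal J$ be the closure in $L^k(\nu)^k$ of the space of tuples $(\psi,\psi',\dots,\psi^{(k-1)})$ with $\psi\in\mathcal G_0$ real. We claim that $\mathcal J$ contains every tuple $(f_0,\dots,f_{k-1})$ of bounded Borel functions with $f_0(0)=0$.

Let $1\le j<k$ and let $f$ be bounded and Borel. Approximate $f1_B$ by smooth functions in $L^k(\nu+\operatorname{Leb})$ on $[-b,b]$, and take their $j$-fold primitives from $0$. The derivatives of these primitives of order less than $j$ tend to zero uniformly. Their $j$th derivatives tend to $f$ in $L^k(\nu)$. By downward induction on $j$, the components of order greater than $j$ can be subtracted within $\mathcal J$. So $\mathcal J$ contains the tuple with $f$ in position $j$ and zeros elsewhere.

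Finally, smooth functions vanishing at $0$ approximate $f_0$ in $L^k(\nu)$, and their derivatives can again be subtracted. This proves the claim.

*Step 2: general aggregators.* For $W(x,y)=\sum_{j\ge0}f_j(x)y^j$, consider the formal power series in $\tau$

$$\tau W\big(r_1,\tau W(r_2,\tau W(r_3,\dots))\big).\tag{15}$$

Its $k$th coefficient is a homogeneous polynomial of degree $k$ in the values $f_j(r_t)$ with $j<k$ and $t\le k$.

If $f_j=\psi^{(j)}/j!$ with $\psi\in\mathcal G_0$, this coefficient equals $(Q^1_\psi)^kF/k!$ at $\delta=0$. Its $\mu$-integral is then zero by (9). By Step 1 and Hölder's inequality, every coefficient of (15) has integral zero whenever the $f_j$ are bounded Borel functions with $f_0(0)=0$.

*Step 3: finite alphabets.* Let $p\ge2$, and let $h:[-b,b]\to\Sigma=\{0,\dots,p-1\}$ be Borel with $h(0)=0$. Write $a_t=h(r_t)$. For $v:\Sigma\to\mathbb R$ and $j\ge0$, apply Step 2 to

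$$W(x,y)=h(x)+y+\eta\,v(h(x))\,y^j,$$

and take the coefficient of $\eta$. This gives

$$\int\sum_{t\ge1}\tau^t\,v(a_t)\Big(\sum_{l\ge1}\tau^la_{t+l}\Big)^jd\mu=0.\tag{16}$$

For $j=0$, Step 2 requires $v(0)=0$, but $\mu(\Omega)=0$ removes this restriction. The series converges absolutely and uniformly in $r$ for $|\tau|<1$, so the formal identity (16) also holds numerically.

Put $\tau=1/(p+1)$. The map $a\mapsto\sum_l\tau^la_l$ is then injective on $\Sigma^{\mathbb N}$. Therefore the functions $v(a_1)(\sum_l\tau^la_{1+l})^j$ span an algebra that contains the constants and separates points. This algebra is dense in $C(\Sigma^{\mathbb N})$.

Let $m_t$ be the image of $\mu$ under $r\mapsto(a_t,a_{t+1},\dots)$. By (16), $\sum_{t\ge1}\tau^tm_t=0$. Each $m_t$ is an image of $m_1$, so in total variation

$$\|m_1\|\le\sum_{t\ge2}\tau^{t-1}\|m_t\|\le\frac1p\|m_1\|.$$

Hence $m_1=0$. Every finite Borel partition of $[-b,b]$ arises from some $h$. Thus $\mu$ vanishes on all cylinder rectangles, and $\mu=0$. $\square$
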